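# Lower Bounds for Bandwidth Selection with Unbounded Support, and a Selector that Attains Them

Claude

*Autonomous unpublished manuscript*

**ABSTRACT**

We determine the minimax rate at which the bandwidth minimizing Mean Integrated Squared Error can be selected, for densities with any smoothness $2+\nu$ and any tail index $q$. Compact support is the case $q=\infty$. The answer depends on $\kappa=\nu(1+2q)$. Uniformly consistent selection over all such classes is possible exactly when $\kappa>2$. If $\nu>1/4$ and $\kappa<9/2$, the known lower bounds are replaced by larger ones, with the new exponent $(2\kappa+1)/\{5(3+2q)\}$. With no tail condition, four bounded derivatives do not suffice for consistency, and the rate $n^{-1/2}$ requires $21/4$ derivatives rather than $17/4$. One selector, which does not use $q$, attains all the rates, including a logarithmic factor at $\kappa=9/2$.

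*Key words:* bandwidth selection, heavy tails, kernel estimators, minimax rates, quadratic functionals.

*Subject Classification:* Primary 62G07; secondary 62C20, 62G20.

## 1. Introduction

Let $X_1,\dots,X_n$ be a sample from a density $f$ on the line. For a kernel $K$, put $K_h=K(\cdot/h)/h$ and

$$\hat f_h(x)=n^{-1}\sum_i K_h(x-X_i),\qquad M(h,f)=E_f\int(\hat f_h-f)^2 .$$

Let $h_f$ be a minimizer of the Mean Integrated Squared Error (MISE) $M(h,f)$. A selector $\hat h$ is any positive measurable function of the data. We judge it by its relative error $|\hat h/h_f-1|$ and by its excess

$$\mathcal E(\hat h,f)=M(\hat h,f)/M(h_f,f)-1 .$$

Hall and Marron (1988), called HM below, considered densities on a fixed interval with $2+\nu$ derivatives. Their Theorem 3.2 bounds the relative error below by a multiple of $n^{-(1+4\nu)/(10+4\nu)}$, and the excess by a multiple of its square. For $\nu>0$ the correct exponent on such classes is

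$$\min\Big\{\frac12,\ \max\Big(\frac1{10},\frac{4\nu}{4\nu+9}\Big)\Big\}. \tag{1.1}$$

We regard (1.1) as known. See the journal version, Hall and Marron (1991), together with Bickel and Ritov (1988) on estimating $\int (f'')^2$ and Hall and Marron (1987) on cross-validation. For very smooth densities, Hall, Sheather, Jones and Marron (1991) gave a selector with rate $n^{-1/2}$, and Fan and Marron (1992) found the best constant.

As far as we know, the existing sharp results control the tails of $f$, through compact support or an integrated form of smoothness. Here the tail index becomes a parameter, and we solve the problem for all its values. Three features appear.

1. Low, wide stretches of density can conceal more curvature than the centre of the distribution can. This gives lower bounds exceeding those of (1.1) by a power of $n$.
2. Beyond an explicit boundary in smoothness and tail index, $h_f$ cannot be located even to within a constant factor. The best excess then has the order of the rate itself, rather than its square.
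3. Ignorance of the tail index costs nothing in rate.

Tail effects are known in related problems. Juditsky and Lambert-Lacroix (2004) and Goldenshluger and Lepski (2014) found them in estimating $f$. Closest to our lower bounds, Goldenshluger and Lepski (2020) showed that $\int f^2$ is harder to estimate on the whole space than on a compact set. In testing, Balakrishnan and Wasserman (2019) and Chhor and Carpentier (2021) let the resolution of a quadratic statistic depend on the height of a known null density. Our selector uses that idea with the height unknown. Marron and Wand (1992) observed that MISE can have several local minima. Our use of random signs follows Ingster's method (see Ingster and Suslina 2003) and Birgé and Massart (1995).

Section 2 states the lower bounds. Section 3 describes the selector and states the matching upper bounds. Section 4 contains the proofs.

## 2. Bounds Involving Smoothness and Tails

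### 2.1 Introduction and Summary

We assume throughout that $K$ is a symmetric Lipschitz probability density vanishing outside $[-1,1]$. Up to scale, this includes every kernel allowed in Theorem 3.2 of HM, and also the Epanechnikov kernel.

For $\nu\ge0$ put $s=2+\nu$, let $\ell$ be the largest integer less than $s$, and write

$$[f]_s=\sup_{x\ne y}|f^{(\ell)}(x)-f^{(\ell)}(y)|/|x-y|^{s-\ell}.$$

For $0\le q\le\infty$ and $B\ge1$, let $G=G_{\nu,q}(B)$ consist of the densities satisfying

$$[f]_s\le B,\qquad P_f(|X|>x)\le\tfrac12(B/x)^q\quad\text{for all }x>B .$$

For $q=\infty$ this is the class $G_\nu(B)$ of HM. For $q=0$ the tails are unrestricted, and the second condition only places half the mass in $[-B,B]$.

Put $\kappa=\nu(1+2q)$, with $0\cdot\infty=0$. Define $r_n=\max(n^{-1/2},\rho_n)$, where

$$
\rho_n=\begin{cases}
n^{-1/10}, & \nu\le 1/4 & \text{(case 1)},\\
n^{-(2\kappa+1)/\{5(3+2q)\}}, & \nu>1/4,\ \kappa<9/2 & \text{(case 2)},\\
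n^{-4\nu/(4\nu+9)}(\log n)^{(2\nu+9)/(4\nu+9)}, & \nu>1/4,\ \kappa=9/2 & \text{(case 3)},\\
n^{-4\nu/(4\nu+9)}, & \nu>1/4,\ \kappa>9/2 & \text{(case 4)}.
\end{cases}
$$

We write $\|\cdot\|$ for the $L^2$ norm, $R=\|K\|^2$, $h_n=n^{-1/5}$, and

$$b(h,u)=\|K_h*u-u\|^2,\qquad \theta(h,u)=h^{-3}\,\partial_h b(h,u),\qquad M_0(h,f)=\frac R{nh}+b(h,f).$$

The usual bias and variance decomposition is then

$$M(h,f)=M_0(h,f)-n^{-1}\|K_h*f\|^2. \tag{2.1.1}$$

Sections 2.2 and 2.3 treat $\kappa>2$ and $\kappa\le2$ respectively. Section 2.4 gives examples.

### 2.2 Bounds in the Case $\kappa>2$

**Theorem 2.2.** *Let $\kappa>2$. There is $B_0$ such that, for $B\ge B_0$,*

$$\lim_{\epsilon\to0}\liminf_{n\to\infty}\ \inf_{\hat h}\ \sup_{f\in G}P_f\big(|\hat h/h_f-1|>\epsilon r_n\big)=1, \tag{2.2.1}$$

$$\lim_{\epsilon\to0}\liminf_{n\to\infty}\ \inf_{\hat h}\ \sup_{f\in G}P_f\big(\mathcal E(\hat h,f)>\epsilon r_n^2\big)=1. \tag{2.2.2}$$

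The proof is in Section 4.2.

*Remark 2.2.1.* Taking $q=\infty$ recovers (1.1). In case 2 we have

$$\frac{4\nu}{4\nu+9}-\frac{2\kappa+1}{5(3+2q)}=\frac{(4\nu-1)(9-2\kappa)}{5(4\nu+9)(3+2q)}>0 . \tag{2.2.3}$$

So in that case the bound exceeds the compact-support rate by a power of $n$, unless $r_n=n^{-1/2}$.

*Remark 2.2.2.* Some restriction on $B$ is needed, since the class can be empty when $B$ is small. We have not sought the least $B_0$.

### 2.3 Bounds in the Case $\kappa\le2$

**Theorem 2.3.** *Let $\kappa\le2$, $A>1$ and $\eta>0$. There are $B_0$ and $\epsilon>0$ such that, for $B\ge B_0$,*

$$\liminf_{n\to\infty}\ \inf_{\hat h}\ \sup_{f\in G}P_f\big\{\hat h/h_f\notin[A^{-1},A]\ \text{ and }\ \mathcal E(\hat h,f)>\epsilon r_n\big\}\ge1-\eta .$$

*If $\kappa<2$ and $q<\infty$, then $B_0$ can be chosen independently of $A$ and $\eta$.*

The proof is in Section 4.3.

*Remark 2.3.1.* If $M$ has several minimizers, the theorem holds whichever is called $h_f$.

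*Remark 2.3.2.* The least favourable densities change with $n$. There is therefore no conflict with limit theorems at a fixed density, such as the one for cross-validation quoted in Remark 3.2.2 of HM.

### 2.4 Example: Compact, Cauchy and Unrestricted Tails

The table describes the relative error for large $B$. Every entry is sharp, by Theorem 3.3 below.

| Tails | Consistency iff | Rate $n^{-1/2}$ iff | Three derivatives | Five derivatives |
|---|---|---|---|---|
| Compact, $q=\infty$ | $\nu>0$ | $\nu\ge9/4$ | $n^{-4/13}$ | $n^{-1/2}$ |
| Cauchy type, $q=1$ | $\nu>2/3$ | $\nu\ge9/4$ | $n^{-7/25}$ | $n^{-1/2}$ |
| Unrestricted, $q=0$ | $\nu>2$ | $\nu\ge13/4$ | inconsistent | $n^{-7/15}$ |

For finite $q$, the rate $n^{-1/2}$ is attainable exactly when

$$\nu\ge\max\{9/4,\ (13+10q)/(4+8q)\}.$$

The single exception is $(\nu,q)=(9/4,1/2)$, where the rate is $n^{-1/2}(\log n)^{3/4}$.

Outside case 3, the alternatives in our proofs have bounded $q$th moments. By Markov's inequality, the same rates therefore hold under a bound on $E|X|^q$, for $0<q<\infty$ and $\kappa\neq 9/2$.

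## 3. Attainment of the Bounds

### 3.1 Introduction and Summary

Since $\partial_hM_0=h^3\theta-R/(nh^2)$, the task is to estimate $\theta(h,f)$. We split it into contributions indexed by scale and location. Omitting a contribution incurs a bias whose bound depends only on the scale. Estimating it incurs a variance which is small where $f$ is small. We therefore omit fine-scale contributions only where the data are dense, and let the data set the threshold.

### 3.2 The Selector

Put $K^\circ(x)=\{xK(x)\}'$ and $W=2(K^\circ-K^\circ*K)$. Fix an even $C^\infty$ function $L$, supported in $[-1,1]$, with integral one and vanishing moments of orders $1,\dots,\ell$. Let $\delta$ be the unit mass at zero.

For $n^{-1}\le h\le1$ put $J=\lfloor\log_2(1/h)\rfloor$. Define the signed measures

$$S_{-1}=\delta,\qquad S_j=\delta-L_{2^{-j}}\quad(0\le j<J),\qquad S_J=0 .$$

For $0\le j\le J$ and integer $k$, set

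$$U_j=h^{-4}W_h*(S_{j-1}-S_j),\qquad V_j=S_{j-1}+S_j,$$

$$I_{jk}=2^{-j}[k,k+1),\qquad I^*_{jk}=2^{-j}[k-4,k+5],$$

$$H_{jk}(x,y)=\int 1(y+u\in I_{jk})\,U_j(y+u-x)\,V_j(du).$$

Let $\mathbb P_0,\mathbb P_1,\mathbb P_2$ be the empirical measures of three disjoint subsamples of size $n'=\lfloor n/3\rfloor$, and put $\hat p_{jk}=\mathbb P_0(I^*_{jk})$. If $\nu>1/4$, let $j_0$ be the largest integer with $2^{j_0}\le n^{2/(4\nu+9)}$. Otherwise let $j_0=\infty$. Define

$$a_j=2^{-j(1+2\nu)},\qquad \tau_j(r)=n2^{-5j}(ra_j)^{1/2},$$

$$\mathcal N(r)=\sum_{j_0<j\le J}a_j\,\#\{k:\hat p_{jk}>\tau_j(r)\},\qquad \hat r=\min\{r\ge0:\mathcal N(r)\le r\}.$$

The minimum exists because $\mathcal N$ is finite, nonincreasing and right continuous. Discard the pair $(j,k)$ if $j>j_0$ and $\hat p_{jk}>\tau_j(\hat r)$, and keep it otherwise. Let $H$ be the sum of the kept $H_{jk}$, and put

$$\hat\theta(h)=\iint H\,d\mathbb P_1\,d\mathbb P_2,\qquad \hat M(h)=\frac R{nh}+\int_{h_n}^hu^3\hat\theta(u)\,du .$$

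The selector $\tilde h$ is the smallest minimizer of $\hat M$ on $[n^{-1},1]$. It uses $\nu$, but neither $q$ nor $B$.

### 3.3 Upper Bounds

**Theorem 3.3.** *Let $\nu\ge0$, $0\le q\le\infty$ and $B\ge1$. If $\kappa>2$, then*

$$\lim_{\lambda\to\infty}\limsup_{n\to\infty}\ \sup_{f\in G}P_f\big\{|\tilde h/h_f-1|>\lambda r_n\ \text{ or }\ \mathcal E(\tilde h,f)>\lambda r_n^2\big\}=0 .$$

*If $\kappa\le2$, then*

$$\lim_{\lambda\to\infty}\limsup_{n\to\infty}\ \sup_{f\in G}P_f\big\{\mathcal E(\tilde h,f)>\lambda r_n\big\}=0 .$$

The proof is in Section 4.4.

*Remark 3.3.1.* The three theorems identify the minimax orders for every $(\nu,q)$ and large $B$. We do not treat exact constants, adaptation to $\nu$, or the minimizer of Integrated Squared Error.

## 4. Proofs

Unless stated otherwise, $c$ and $C$ are positive constants depending only on $K,\nu,q,B$ and the fixed auxiliary functions. Statements hold for large $n$, uniformly over $G$. We write $\mathcal F$ for the Fourier transform. We also write $\bar h_f$ and $\mathcal E_0$ for the versions of $h_f$ and $\mathcal E$ defined from $M_0$.

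### 4.1 The Shape of MISE

Put $\beta=(1-\mathcal FK)^2$, so that

$$b(h,u)=(2\pi)^{-1}\int\beta(ht)\,|\mathcal Fu(t)|^2dt.$$

With $\mu=\int x^2K$, we have

$$\big|t^i\,\partial_t^i\{\beta(t)-\mu^2t^4/4\}\big|\le Ct^4\min(t^2,1),\qquad i=0,1,2. \tag{4.1.1}$$

This follows from Taylor's theorem for $|t|\le1$, and from boundedness of $\beta,\beta',\beta''$ otherwise.

Put $s^*=s(1+2q)/(1+q)$, read as $2s$ if $q=\infty$. Then $s^*>4$ exactly when $\kappa>2$.

**Lemma 4.1.**

*(a) $\|f\|_\infty\le C$, and $\int_{|t|>T}|\mathcal Ff|^2\le CT^{-s^*}$ for $T\ge1$.*

*(b) Any square integrable density with $P_f(|X|\le B')\ge1/2$ satisfies $b(h,f)\ge c\min(h^4,1)$, where $c$ depends only on $K$ and $B'$.*

*(c) Both $M$ and $M_0$ have minimizers, and $\min M_0\to0$. Uniformly in $h>0$,*

$$M=\{1+o(1)\}M_0,\qquad \mathcal E=\{1+o(1)\}\mathcal E_0+O(n^{-3/5}).$$

*Proof.* (a) For $0<g\le1$ let $u=f-L_g*f$. Taylor's theorem gives

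$$\|f-L_g*f\|_\infty\le Cg^s. \tag{4.1.2}$$

Taking $g=1$ bounds $f$. Next let $D=(2B+2)g^{-s/(1+q)}$. Since $\int_{|x|>D}|u|\le CP_f(|X|>D-1)$,

$$\|u\|^2\le CDg^{2s}+Cg^sP_f(|X|>D-1)\le Cg^{s^*}.$$

Because $|1-\mathcal FL(gt)|\ge1/2$ when $|gt|\ge C$, Plancherel's identity gives the claim.

(b) The Cauchy–Schwarz inequality gives $\|f\|^2\ge1/(8B')$. As $|\mathcal Ff|\le1$, the frequencies $|t|>\pi/(16B')$ contribute at least $1/(16B')$ to $\|f\|^2$. Now use $\beta(t)\ge c\min(t^4,1)$.

(c) By (a), $b(h,f)\to0$ uniformly as $h\to0$, so $\min M_0\to0$. By (b), $M_0\ge cn^{-4/5}$. Also

$$\big|\,\|K_h*f\|^2-\|f\|^2\big|\le2\|f\|\,b(h,f)^{1/2}\le CM_0^{1/2}.$$

Hence (2.1.1) gives $M+n^{-1}\|f\|^2=\{1+O(n^{-3/5})\}M_0$, and both displayed relations follow. Minimizers exist because both functions are continuous, and are bounded away from zero for $h\notin[n^{-1},1]$. ∎

**Lemma 4.2.** *Let $\kappa>2$. There is $C_0$ such that $h_f$ and $\bar h_f$ are unique and lie in $\mathcal H=[h_n/C_0,C_0h_n]$. Moreover:*

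*(a) $|h_f/\bar h_f-1|\le Cn^{-3/5}$.*

*(b) $\mathcal E(h,f)\ge c\min\{1,(h/h_f-1)^2\}$ for all $h$, and $\mathcal E(h,f)\le C(h/h_f-1)^2$ if $|h/h_f-1|\le1/2$. The same holds for $\mathcal E_0$ and $\bar h_f$.*

*(c) If $f_1,f_2\in G$ and $|\theta(h,f_1)-\theta(h,f_2)|\ge d$ on $\mathcal H$, then $|\bar h_{f_1}-\bar h_{f_2}|\ge c\,d\,h_n$.*

*Proof.* Since $s^*>4$, Lemma 4.1(a) shows that $\|f''\|\le C$, and that $\int t^4\min(h^2t^2,1)|\mathcal Ff|^2\to0$ uniformly as $h\to0$. By (4.1.1),

$$\partial_h^ib(h,f)=\partial_h^i(\mu^2h^4/4)\,\|f''\|^2+o(h^{4-i}),\qquad i=0,1,2 .$$

Lemma 4.1(b) then gives $\|f''\|\ge c$.

Next, $(\mathcal FK)^2$ is even with bounded second derivative, and $\int t^2|\mathcal Ff|^2\le C$. So the first two derivatives of $\|K_h*f\|^2$ in $h$ are $O(h)$ and $O(1)$.

For large $C_0$, both $M$ and $M_0$ exceed twice their values at $h_n$ whenever $h\notin\mathcal H$. On $[h_n/(2C_0),2C_0h_n]$ both second derivatives lie between $ch_n^2$ and $Ch_n^2$. Both minima have exact order $h_n^4$. This proves uniqueness and (b).

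Part (a) follows from $\partial_hM_0(h_f,f)=O(h_n/n)$. For (c), note that

$$c\,d\,h_n^3\le|\partial_hM_0(\bar h_{f_2},f_1)|\le Ch_n^2\,|\bar h_{f_1}-\bar h_{f_2}|.\qquad∎$$

### 4.2 Proof of Theorem 2.2

We begin with a testing inequality.

**Lemma 4.3.** *Let $f_0$ be a density. Let $\gamma_v$ be finitely many functions with disjoint supports, with $\int\gamma_v=0$ and $|\gamma_v|\le f_0$. Put*

$$Q=n^2\sum_v\Big(\int\gamma_v^2/f_0\Big)^2 .$$

*Given numbers $t_v^i\in[0,1]$ and signs $\omega_v$, let $f_{i,\omega}=f_0+\sum_v\omega_vt^i_v\gamma_v$. For any disjoint events $\Omega_1,\dots,\Omega_N$, there are $i$ and $\omega$ with*

$$P_{f_{i,\omega}}(\Omega_i)\le(e^{Q/2}/N)^{1/2}.$$

*Proof.* Choose $i$ with $P_{f_0}(\Omega_i)\le1/N$. Average the likelihood ratio of $f_{i,\omega}$ to $f_0$ over uniform random signs. Under $f_0$, this average has second moment

$$E_{\omega,\omega'}\Big\{1+\sum_v\omega_v\omega'_v(t_v^i)^2\!\int\gamma_v^2/f_0\Big\}^n\le\prod_v\cosh\Big(n\!\int\gamma_v^2/f_0\Big)\le e^{Q/2}.$$

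The quantity in braces is nonnegative, since it equals $\int f_{i,\omega}f_{i,\omega'}/f_0$. The Cauchy–Schwarz inequality finishes the proof. ∎

*Base densities.* Fix $C^\infty$ densities $\phi_*$ and $\phi$, supported in $[-1,1]$ and $[1,4]$ respectively, with $\phi=1/3$ on $[3/2,7/2]$. For a finite set $\mathcal D$ of numbers with $|D|\ge1$, put $\pi_D=|D|^{-q}/4$ and

$$f_0(x)=\Big(1-\sum_{D\in\mathcal D}\pi_D\Big)\phi_*(x)+\sum_{D\in\mathcal D}\pi_D|D|^{-1}\phi(x/D).$$

We use three kinds of set $\mathcal D$: one number; two numbers of opposite sign; and $\{4,4^2,\dots,4^m\}$ with $q\ge1/2$. If $q=\infty$ we use only $|D|=1$, and read all its powers as 1.

In each case $[f_0]_s$ and $\|f_0''\|$ are bounded independently of $\mathcal D$. At least half the mass lies in $[-1,1]$. For $x>4$ the mass outside $[-x,x]$ is at most

$$\sum_{|D|>x/4}\pi_D\le\tfrac12(4/x)^q.$$

On the plateau $D\cdot[3/2,7/2]$ we have $f_0=|D|^{-1-q}/12$.

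*Perturbations.* Fix a $C^\infty$ function $\psi$, supported in $[0,1]$, with $\int\psi=0$ and $\|\psi\|=1$. Put $\Lambda(y)=b(y,\psi)$.

Let $I\subset D\cdot[2,3]$ be an interval, and let $x_v$ be the left endpoints of $\lfloor|I|/d\rfloor$ consecutive subintervals of length $d$. The *train* in $I$ with period $d$, width $g<d$ and height $\alpha$ consists of the bumps

$$\gamma_v(x)=\alpha\psi\{(x-x_v)/g\}.$$

Its *energy* is $e=\sum\|\gamma_v\|^2$. By scaling,

$$\sum_vb(h,\gamma_v)=e\Lambda(h/g),\qquad \sum_v\theta(h,\gamma_v)=eg^{-4}\theta(h/g,\psi). \tag{4.2.1}$$

Its contribution to $Q$ is at most

$$144\,n^2\alpha^4g\,|D|^{3+2q}. \tag{4.2.2}$$

Adding disjoint bumps, with coefficients in $[-1,1]$, increases $[f_0]_s$ by at most $2[\psi]_s\max\alpha g^{-s}$. It leaves the mass of each set $D\cdot[1,4]$ unchanged, and so preserves the tail bound.

If $h\le1/4$ and the bumps are at least $2h$ apart, then

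$$b\Big(h,f_0+\sum_v t_v\gamma_v\Big)=b(h,f_0)+\sum_v t_v^2\,b(h,\gamma_v). \tag{4.2.3}$$

Indeed, the functions $K_h*\gamma_v-\gamma_v$ have essentially disjoint supports, and $K_h*f_0=f_0$ on those supports.

*The bound $\rho_n$.* Suppose first that $r_n=\rho_n$ for large $n$. In case 3 this forces $\nu\le9/4$, and hence $q\ge1/2$.

Put $\bar\nu=\max(\nu,1/4)$ and $\alpha_0=1/(24\|\psi\|_\infty)$. In each $D\cdot[2,3]$ place a train of width $g_D$, period $3g_D$ and height $\alpha_0g_D^{2+\bar\nu}$, as in the table. Here $\Gamma$ is a large constant and $\epsilon_0$ a small one.

| Case | $D$ | $g_D$ |
|---|---|---|
| 1 | $1$ | $\Gamma h_n$ |
| 2 | $n^{(4\nu-1)/\{5(3+2q)\}}$ | $\Gamma h_n$ |
| 3 | $4,\dots,4^m$, with $m=\lfloor\epsilon_0\log n\rfloor$ | $(n^2mD^{3+2q})^{-1/(4\nu+9)}$ |
| 4 | $1$ | $n^{-2/(4\nu+9)}$ |

Substitution shows that

$$g_D^{2+\bar\nu}\le D^{-1-q},\qquad n^2\sum_Dg_D^{4\bar\nu+9}D^{3+2q}=O(1),\qquad \sum_DDg_D^{2\bar\nu}\asymp\rho_n . \tag{4.2.4}$$

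In case 2 the first relation uses

$$s(3+2q)-(4\nu-1)(1+q)=7+5q-\kappa>0.$$

In case 3 the first relation holds for small $\epsilon_0$, and the last uses $2\nu(3+2q)=4\nu+9$. In cases 3 and 4 we also have $\min g_D/h_n\to\infty$, again for small $\epsilon_0$, because $2/(4\nu+9)<1/5$.

By (4.2.2) and (4.2.4), Lemma 4.3 applies with $Q=O(1)$. All the $f_{i,\omega}$ lie in $G_{\nu,q}(B_0)$, where $B_0$ does not depend on $\Gamma$ or $N$.

As $y\to0$, $\theta(y,\psi)\to\mu^2\|\psi''\|^2>0$. We can therefore choose $\Gamma$ so that $h\le g_D$ and $\theta(h/g_D,\psi)\ge c$ for all $h\in\mathcal H$.

Take $t_v^i=(i/N)^{1/2}$ for $1\le i\le N$. By (4.2.3), the restriction of $M_0(\cdot,f_{i,\omega})$ to $\mathcal H$ does not depend on $\omega$. Call its minimizer $h^{(i)}$. By (4.2.1) and (4.2.4), the functions $\theta$ for distinct $i$ differ by at least $cr_n/N$ on $\mathcal H$. Lemma 4.2(c) gives

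$$|h^{(i)}-h^{(i')}|\ge c'h_nr_n/N\qquad(i\ne i').$$

Apply Lemma 4.3 to the disjoint events $\Omega_i=\{|\hat h-h^{(i)}|<c'h_nr_n/(2N)\}$. Use Lemma 4.2(a), noting that $n^{-3/5}=o(r_n)$. We obtain, for every $\hat h$,

$$\sup_{f\in G}P_f\big(|\hat h/h_f-1|>cr_n/N\big)\ge1-CN^{-1/2}. \tag{4.2.5}$$

*The bound $n^{-1/2}$.* Otherwise $r_n=n^{-1/2}$ for large $n$. Take $\mathcal D=\{1\}$, $\gamma=\alpha_0\psi(\cdot-2)$, and

$$f^{(i)}=f_0+(1+iN^{-1}n^{-1/2})\gamma,\qquad0\le i\le N .$$

These densities belong to $G$ for large $B_0$. Their likelihood ratios with respect to $f^{(0)}$ have second moments at most $(1+C/n)^n$. By (4.2.3), their functions $\theta$ differ by at least $cn^{-1/2}/N$ on $\mathcal H$. The same argument gives (4.2.5).

Letting $N\to\infty$ proves (2.2.1). Lemma 4.2(b) then gives (2.2.2). ∎

### 4.3 Proof of Theorem 2.3

We use bumps on the negative half-line to create $N$ well separated minima of equal depth. Bumps on the positive half-line, which the data cannot reliably detect, then decide which minimum is lowest.

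Since $\kappa\le2$, we are in case 1 or 2. With $D$ as in the table,

$$r_n=\rho_n=Dh_n^{2\bar\nu}\ge n^{-1/3}.$$

Fix $N\ge2$ with $(e^{1/2}/N)^{1/2}\le\eta$. We shall choose constants $Y,\lambda,Z,\epsilon_1,\xi$ in that order, and then take $n$ large.

Let $f_0$ be the base density with $\mathcal D=\{D,-D'\}$, where $D'=\xi h_n^{-2\nu}$. Put $b_n(z)=h_n^{-4}b(zh_n,f_0)$. Then

$$c_1z^4\le b_n(z)\le C_1z^4\qquad(z\le1/h_n),$$

where $c_1$ is the constant of Lemma 4.1(b) for $B'=1$. Neither $c_1$ nor $C_1$ depends on the constants still to be chosen.

Since $K$ is Lipschitz and $\int\psi=0$, we have $\|K_y*\psi\|_\infty\le Cy^{-2}$. Together with (4.1.1), this gives

$$0\le\Lambda(y)\le\min(4,Cy^4),\qquad|1-\Lambda(y)|\le Cy^{-2}. \tag{4.3.1}$$

Thus $\sigma=\sup_yy\{1-\Lambda(y)\}$ is positive, finite and attained at some $y_*$. Put $w_-=R/(2\sigma)$ and $w_+=2R/\sigma$.

Let $z_i=\lambda^{i-N}$ and $\mathcal W_i=[z_i/Y,Yz_i]$ for $1\le i\le N$, where $Y$ is large enough that $y_*\in[1/Y,Y]$. For $w\in[w_-,w_+]^{N-1}$ and $t\in[0,1]^{N-1}$, define

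$$m(z)=\frac Rz+b_n(z)+\sum_{l<N}\frac{w_l}{z_l}\Lambda\Big(\frac z{z_l}\Big)+\epsilon_1r_n\sum_{l<N}t_l^2\,\Lambda\Big(\frac z{\lambda^{1/2}z_l}\Big). \tag{4.3.2}$$

Put $T_i=\sum_{l<i}w_l/z_l$ and $F_i=\min_{\mathcal W_i}m$. Step 4 will realize $m$ as a rescaled version of $M_0$.

*Step 1: equal minima.* Set every $t_l^2=1/2$. The last term of (4.3.2) tends to zero uniformly. By (4.3.1), for $y\in[1/Y,Y]$ and $i<N$,

$$z_i\{m(yz_i)-T_i\}=R/y+w_i\Lambda(y)+O(Y^4/\lambda).$$

Here an index $l<i$ contributes an error $O(Y^2\lambda^{l-i})$, an index $l>i$ contributes $O(\lambda^{i-l})$, and $b_n$ contributes $O(Y^4\lambda^{-5})$. For $i=N$ the same formula holds with $b_n(y)$ in place of $w_i\Lambda(y)$.

Hence, for large $\lambda$,

$$z_i|F_i-T_i|\le C_2:=R+4w_++C_1+1 . \tag{4.3.3}$$

Since $T_{i+1}=T_i+w_i/z_i$, it follows that

$$z_i(F_i-F_{i+1})=\min_{1/Y\le y\le Y}\big[R/y-w_i\{1-\Lambda(y)\}\big]+O(Y^4/\lambda).$$

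The minimum is at least $R/(2Y)$ when $w_i=w_-$, and at most $-R/Y$ when $w_i=w_+$.

The Poincaré–Miranda theorem (Miranda 1940) states that a continuous map from a box in $\mathbb R^d$ to $\mathbb R^d$ has a zero if, for each $i$, its $i$th coordinate has opposite signs on the two faces normal to the $i$th axis. For large $\lambda$ it provides $w$, depending on $n$, such that

$$F_1=\dots=F_N=:F .$$

We fix this $w$ and this number $F$.

*Step 2: values outside the windows.* Let $t$ be arbitrary, and put $z_0=0$. If $Yz_{i-1}\le z\le z_i/Y$, then (4.3.1) and (4.3.3) give

$$m(z)\ge T_i+\frac{R-C/Y}{z}\ge T_i+\frac{RY}{2z_i}\ge F+1,$$

provided that $Y$ is large. Similarly, $m(z)\ge T_N+c_1Y^4\ge F+1$ for $Y\le z\le1/h_n$. These requirements on $Y$ do not involve $\lambda$.

Now choose $Z\ge Y$ with $c_1Z^4\ge w_+\sum_lz_l^{-1}+C_2+1$. Then $c_1Z^4\ge F+1$.

*Step 3: favouring one window.* Replace $t$ by $t^i$, where $t^i_l=1(l\ge i)$. For large $\lambda$ and $z\in\mathcal W_j$, (4.3.1) gives

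$$\big|\Lambda\{z/(\lambda^{1/2}z_l)\}-1(l<j)\big|\le1/(4N).$$

So the replacement changes $m$ on $\mathcal W_j$ by

$$\tfrac12\epsilon_1r_n\{|i-j|-i+1+\vartheta(z)\},\qquad|\vartheta(z)|\le1/4 .$$

Together with Step 2, this shows that for $t=t^i$,

$$m(z)\ge\min_{\mathcal W_i}m+\epsilon_1r_n/4\qquad(z\le Z,\ z\notin\mathcal W_i). \tag{4.3.4}$$

*Step 4: the densities.* Divide each of $-D'\cdot[2,3]$ and $D\cdot[2,3]$ into $N-1$ equal intervals. In them place the following trains, all of period $(2Z+1)h_n$.

- The $l$th negative interval has a train of width $z_lh_n$ and energy $h_n^4w_l/z_l$. Its bumps have coefficient 1.
- The $l$th positive interval has a train of width $\lambda^{1/2}z_lh_n$ and energy $h_n^4\epsilon_1r_n$. Its bumps have coefficients $\omega_vt_l^i$.

Add them to $f_0$, and call the result $f_{i,\omega}$. By (4.2.1) and (4.2.3),

$$h_n^{-4}M_0(zh_n,f_{i,\omega})=m(z)\qquad(z\le Z,\ t=t^i).$$

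The heights are at most $C_3\xi^{-1/2}h_n^s$ on the negative side and $C_3\epsilon_1^{1/2}h_n^{2+\bar\nu}$ on the positive side. Here $C_3$ depends on $N,\lambda,Z$, but not on $\epsilon_1$ or $\xi$.

Choose $\epsilon_1$ so small that each positive train, of width $g$ say, has height at most $\alpha_0g^{2+\bar\nu}$, and that these trains together have $Q\le1$. This is possible by (4.2.2) and (4.2.4) with $\Gamma=1$.

The negative trains add at most $C_4\xi^{-1/2}$ to the Hölder seminorm, with $C_4$ independent of $\xi$. For $q<\infty$, since $s-2\nu(1+q)=2-\kappa$, they preserve nonnegativity whenever

$$12\,C_3\|\psi\|_\infty\,\xi^{q+1/2}h_n^{2-\kappa}\le1 . \tag{4.3.5}$$

There are three possibilities.

- If $\kappa<2$ and $q<\infty$, take $\xi=\max(1,C_4^2)$. Then (4.3.5) holds for large $n$, and the seminorm is bounded independently of $N$ and $A$.
- If $\kappa=2$, take $\xi$ small enough for (4.3.5). Here $\nu>0$, so $D'\ge1$ for large $n$.
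- If $q=\infty$, then $\nu=0$. Take $\xi=1$. The plateau has height $1/12$, while the heights of the bumps tend to zero.

In each case the $f_{i,\omega}$ belong to $G_{\nu,q}(B_0)$, with $B_0$ as described in the theorem.

*Step 5: conclusion.* Each $f_{i,\omega}$ has at least half its mass in $[-1,1]$. For $z>Z$, Lemma 4.1(b) therefore gives

$$h_n^{-4}M_0(zh_n,f_{i,\omega})\ge c_1Z^4\ge F+1 .$$

Combine this with (4.3.4) and Lemma 4.1(c), noting that $F$ is bounded in $n$. For some $\epsilon>0$,

$$\mathcal E(h,f_{i,\omega})>\epsilon r_n\quad\text{whenever } h/h_n\notin\mathcal W_i .$$

In particular, every minimizer of $M(\cdot,f_{i,\omega})$ lies in $h_n\mathcal W_i$.

We may assume that $\lambda>(AY)^2$. The events $\Omega_i=\{z_i/(AY)\le\hat h/h_n\le AYz_i\}$ are then disjoint. For $f=f_{i,\omega}$, the event in the theorem contains the complement of $\Omega_i$. Apply Lemma 4.3 to the positive trains, taking $f_0$ plus the negative trains as the reference density. This gives the result. ∎

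### 4.4 Proof of Theorem 3.3

The main step is a bound at a fixed bandwidth.

**Lemma 4.4.** *For $n^{-1}\le h\le1$ and $\chi=\max(1,h_n/h)$,*

$$E_f|\hat\theta(h)-\theta(h,f)|\le C\big(r_n\chi^{9/2}+n^{-1/2}\chi^5\big).$$

*Proof.* If $q=\infty$ and $\nu>1/4$, replace $q$ by a finite value with $\kappa>9/2$. This enlarges the class and leaves $r_n$ unchanged. If $\nu\le1/4$, the proof does not use $q$.

*The decomposition.* The function $W$ is bounded, even and supported in $[-2,2]$, and $\mathcal FW(t)=t\beta'(t)$. Hence

$$\theta(h,f)=\int f\,(h^{-4}W_h*f),$$

and the moments of $W$ of orders $0,\dots,3$ vanish. The sum $\sum_jU_j*V_j$ telescopes to $h^{-4}W_h$. Therefore

$$\theta(h,f)=\sum_{j,k}\theta_{jk},\qquad \theta_{jk}=\int_{I_{jk}}(U_j*f)(V_j*f)=\iint H_{jk}(x,y)f(x)f(y)\,dx\,dy .$$

Both $U_j$ and $V_j$ are supported in $2^{-j}[-4,4]$, and $V_j$ has total variation at most $C$. Further,

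$$\|U_j\|_\infty\le C2^{5j},\qquad\|U_j*f\|_\infty\le C2^{j(4-s)},\qquad\|V_j*f\|_\infty\le C2^{-js}.$$

For $j<J$ the first bound follows from $\|h^{-4}W_h*u\|_\infty\le C\|u^{(4)}\|_\infty$. For $j=J$ it follows from $\|h^{-4}W_h\|_\infty\le Ch^{-5}$. For $j\ge1$ the other two bounds follow from Taylor's theorem, since $U_j$ and $V_j$ annihilate polynomials of degree at most $\ell$. For $j=0$ they follow from boundedness of $f$.

Consequently

$$|\theta_{jk}|\le Ca_j,\qquad |H_{jk}(x,y)|\le C2^{5j}\,1(x,y\in I_{jk}^*).$$

Integrating $H_{jk}$ against $f$ in either variable gives a function bounded by $C2^{j(2-\nu)}1_{I^*_{jk}}$.

Put $p_{jk}=\int_{I^*_{jk}}f$, so that $\sum_kp_{jk}=9$. Let $\Pi_{j,1}$ and $\Pi_{j,2}$ be the sums of $p_{jk}$ and of $p_{jk}^2$ over the kept $k$.

Condition on $\mathbb P_0$. The bias of $\hat\theta$ is at most $C\mathcal N(\hat r)\le C\hat r$. Its variance is at most

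$$(EH_1^2+EH_2^2)/n'+EH^2/n'^2,$$

where $H_1$ and $H_2$ are the integrals of $H$ against $f$ in one variable. Minkowski's inequality gives

$$(EH_i^2)^{1/2}\le C\sum_j2^{j(2-\nu)}\Pi_{j,1}^{1/2},\qquad i=1,2.$$

At each level the $I^*_{jk}$ have bounded overlap, and a sum of distinct powers of $2^5$ is at most twice its largest term. So $EH^2\le C\sum_j2^{10j}\Pi_{j,2}$. Removing the conditioning, we obtain

$$E|\hat\theta-\theta|\le C\Big[E\hat r+n^{-1/2}\sum_j2^{j(2-\nu)}(E\Pi_{j,1})^{1/2}+n^{-1}\Big(\sum_j2^{10j}E\Pi_{j,2}\Big)^{1/2}\Big]. \tag{4.4.1}$$

*Levels $j\le j_1=\min(j_0,J)$.* Here $\Pi_{j,1}\le9$ and $\Pi_{j,2}\le C2^{-j}$. These levels contribute at most a constant times

$$n^{-1/2}\sum_{j\le j_1}2^{j(2-\nu)}+n^{-1}2^{9j_1/2}. \tag{4.4.2}$$

If $\nu\le1/4$, this is $O(n^{-1/10}\chi^{9/2})$, because $2^J\le\chi n^{1/5}$. There are then no other levels and $\hat r=0$, so the lemma holds.

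Assume from now on that $\nu>1/4$. By the definition of $\rho_n$ and (2.2.3),

$$\rho_n\ge n^{-4\nu/(4\nu+9)}. \tag{4.4.3}$$

Writing $2^{j(2-\nu)}=2^{-j/4}2^{j(9/4-\nu)}$ shows that (4.4.2) is $O(n^{-1/2}+n^{-4\nu/(4\nu+9)})$, which is $O(r_n)$.

*The threshold.* Put $N_j(\tau)=\sum_k\min(1,p_{jk}/\tau)$. We claim that

$$N_j(\tau)\le C2^j(2^j\tau)^{-1/(1+q)}. \tag{4.4.4}$$

If $2^j\tau\ge1$, use $N_j(\tau)\le9/\tau$. Otherwise put $D=(2^j\tau)^{-1/(1+q)}>1$. At most $C2^jD$ of the intervals $I_{jk}^*$ meet $[-BD,BD]$. The others contribute at most $9D^{-q}/\tau=9\cdot2^jD$. This proves the claim.

Put $r=\rho_n\chi^3$, $\tau_j=\tau_j(r)$ and $N_j=N_j(\tau_j)$. By (4.4.4),

$$\sum_{j_0<j\le J}a_jN_j\le C(n^2r)^{-1/(2+2q)}\,\Sigma,\qquad \Sigma=\sum_{j_0<j\le J}2^{j(9-2\kappa)/(2+2q)} .$$

In cases 2, 3 and 4 respectively, $\Sigma^{2+2q}$ is at most a constant times

$$(\chi n^{1/5})^{9-2\kappa},\qquad(\log n)^{2+2q},\qquad n^{2(9-2\kappa)/(4\nu+9)} .$$

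Each of these is at most $n^2\rho_n^{3+2q}\chi^9\le n^2r^{3+2q}$. Hence

$$\sum_{j_0<j\le J}a_jN_j\le Cr. \tag{4.4.5}$$

Markov's inequality gives $E\mathcal N(r)\le\sum a_jN_j$. Monotonicity of $\mathcal N$ gives $\hat r\le\max\{r,\mathcal N(r)\}$. Therefore $E\hat r\le Cr$.

*Levels $j_0<j\le J$.* By Chernoff's bound, $P(\hat p_{jk}<p_{jk}/2)\le e^{-n'p_{jk}/8}$. If $(j,k)$ is kept and $\hat p_{jk}\ge p_{jk}/2$, then

$$p_{jk}\le\zeta\min(p_{jk},\tau_j),\qquad\text{where }\zeta=1+2(\hat r/r)^{1/2}.$$

Now $E\zeta^2\le C$, and $pe^{-n'p/8}\le C\min(p,n^{-1})$ for $p\ge0$. It follows that

$$E\Pi_{j,1}\le C(\tau_j+n^{-1})N_j,\qquad E\Pi_{j,2}\le C(\tau_j^2N_j+n^{-1}).$$

By (4.4.5),

$$n^{-2}\sum_{j_0<j\le J}2^{10j}E\Pi_{j,2}\le Cr\sum_{j_0<j\le J} a_jN_j+Cn^{-3}2^{10J}\le C(r^2+n^{-1}\chi^{10}).$$

For $j>j_0$, (4.4.3) gives $a_j\le2^{-j}r$. Hence

$$n^{-1}2^{j(4-2\nu)}E\Pi_{j,1}\le Ca_jN_j\big\{(ra_j)^{1/2}+2^{5j}n^{-2}\big\}\le C\big(r^22^{-j/2}+r2^{5j}n^{-2}\big).$$

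The square roots of these terms sum to at most $C\{r+(r\chi^5/n)^{1/2}\}\le C(r+\chi^5/n)$. Substitution in (4.4.1) proves the lemma. ∎

We now prove the theorem. All $O_p$ and $o_p$ statements are uniform over $G$. Write $\varepsilon(u)=|\hat\theta(u)-\theta(u,f)|$, $m_*=\min M_0$, and

$$\Delta(h)=\hat M(h)-M_0(h,f)+b(h_n,f)=\int_{h_n}^hu^3\{\hat\theta(u)-\theta(u,f)\}\,du .$$

Since $m_*\to0$, we have $\bar h_f\in[n^{-1},1]$. The definition of $\tilde h$ gives

$$M_0(\tilde h,f)-m_*\le\Delta(\bar h_f)-\Delta(\tilde h). \tag{4.4.6}$$

Put

$$Z_1=\int_{1/n}^{h_n}nu^4\varepsilon(u)\,du,\qquad Z_2=\int_{h_n}^1u^{-1}\varepsilon(u)\,du .$$

By Lemma 4.4, $EZ_1\le C(r_n+n^{-1/2}\log n)$ and $EZ_2\le Cr_n\log n$.

For $h\le h_n$ we have $|\Delta(h)|\le Z_1/(nh)\le CZ_1M_0(h,f)$. For $h_n\le h\le1$ we have $|\Delta(h)|\le h^4Z_2\le CZ_2M_0(h,f)$. Thus (4.4.6) yields

$$\mathcal E_0(\tilde h,f)=o_p(1). \tag{4.4.7}$$

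*The case $\kappa\le2$.* With probability tending to one, $M_0(\tilde h,f)\le2m_*$. By Lemma 4.1(b), both $\tilde h$ and $\bar h_f$ are then at most $v=Cm_*^{1/4}$. We take $C$ large enough that $v\ge h_n$, and note that $v\le1$ for large $n$. On this event, (4.4.6) gives

$$\mathcal E_0(\tilde h,f)\le CZ_1+2m_*^{-1}\int_{h_n}^vu^3\varepsilon(u)\,du .$$

The right side has expectation $O(r_n+n^{-1/2}\log n)$. This is $O(r_n)$, because $r_n\ge n^{-1/3}$. Lemma 4.1(c) transfers the bound to $\mathcal E$.

*The case $\kappa>2$.* Put $d=|\tilde h/\bar h_f-1|$. By (4.4.7) and Lemma 4.2(b), $d=o_p(1)$. When $d\le1/2$, that lemma and (4.4.6) give

$$c\,d^2h_n^4\le\int_{|u/\bar h_f-1|\le d}u^3\varepsilon(u)\,du .$$

For $y\le1/4$, Markov's inequality and Lemma 4.4 therefore show that

$$P_f(y<d\le2y)\le C\,\frac{y\,r_nh_n^4}{y^2h_n^4}=\frac{Cr_n}y .$$

Summing over the values $y=2^i\lambda r_n\le1/4$, $i\ge0$, gives $P_f(d>\lambda r_n)\le C/\lambda+o(1)$.

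By Lemma 4.2(a), $|\tilde h/h_f-1|=O_p(r_n)$. By Lemma 4.2(b), $\mathcal E(\tilde h,f)=O_p(r_n^2)$. ∎
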